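\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\core}{core}
\newcommand{\nloc}{n_{\mathrm{loc}}}
\newcommand{\nwin}{n_{\mathrm{win}}}
\title{One Weight Vector for a Whole Window: The Ideal Size of Online Ensembles from the Linear Independence of Votes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted ensembles combine the votes of several classifiers, and the number of classifiers they need is a basic design question. Bektas and Can answer it with the size at which one instance is likely to receive $m$ linearly independent votes, where $m$ is the number of classes. The ideal weights obtained in this way change with the instance, whereas an online ensemble fits one weight vector to a window of $N$ instances. We determine the ideal size for such shared weights, up to a factor tending to one, when the votes are independent and each instance has its own arbitrary vote distribution. We first show that the per-instance probabilities of linear dependence determine the rank of $n$ classifiers on the window, through an explicit minimization. The error is $O(n^{0.91})$, uniformly in $N$, $m$ and the distributions. We then show that once this rank is nearly full, the only remaining obstacle is a single instance with too few independent votes. For hard votes, and for arbitrary votes with few classes, the ideal size is asymptotically the larger of $N(m-1)$ and the size at which every instance has $m$ independent votes. For soft votes with many classes it can exceed both by a constant factor, which the formula computes.
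\end{abstract}

\section{Introduction}
Ensembles are a standard tool for classifying data streams, and every added classifier costs memory and time. Several studies ask how many are needed. Oshiro et al.\ observe that random forests stop improving beyond a certain size \cite{oshiro}. Hern\'andez-Lobato et al.\ estimate when a finite ensemble agrees with an infinite one \cite{hl}. Bonab and Can argue from a geometric framework that the size should equal the number of classes $m$ \cite{less}. Bektas and Can point out that votes may be linearly dependent, and they compute the size at which $m$ independent votes are present with a target probability \cite{bc1,bc2}.

The last two answers concern a single instance. With $m$ independent votes, some weights reproduce the true label of that instance exactly, but the next instance needs other weights. An online ensemble such as GOOWE fits one weight vector to a window of $N$ instances \cite{goowe}. It is not clear that per-instance dependence probabilities suffice for this problem. They describe only which votes on an instance are dependent, while a dependence on the window needs the same coefficients to work on all $N$ instances.

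We prove that they do suffice when the votes are independent. The contributions are as follows. (1) We give a formula for the number of linearly independent classifiers on a window, for every window length, number of classes and choice of vote distributions (Theorem 1). (2) We prove that when this number is nearly maximal, shared ideal weights exist essentially as soon as they exist for each instance separately (Theorem 2). (3) We deduce the ideal ensemble size for any target probability, up to a factor $1+o(1)$ (Theorem 3). (4) For hard votes, or for $m=o(\ln N)$, we obtain the closed form
\[
\text{ideal size}=(1+o(1))\max\{\nloc,\;N(m-1)\},
\]
where $\nloc$ is the size given by applying the criterion of Bektas and Can to all instances of the window (Theorem 4). Section 2 introduces the framework, Section 3 contains the proofs, and Section 4 works out examples.

\section{Related Works}
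The geometric framework is due to Wu and Crestani \cite{wc}. Bonab and Can carry it over to online classification \cite{less,goowe}, and Wu and Ding study it with weights shared by a dataset \cite{wd}. Bektas and Can add a probabilistic model of linear dependence on one instance \cite{bc1,bc2}. Table 1 lists our notation.

\begin{table}[h]
\centering
\caption{Symbols}
\begin{tabular}{lp{11cm}}
\toprule
Symbol & Definition\\
\midrule
$I_1,\dots,I_N$ & Instances of the window\\
$m\ge2$, $n$ & Number of classes, number of classifiers\\
$d=N(m-1)$ & Number of dimensions that the weights must control\\
$S_i^k$ & Vote of classifier $i$ on $I_k$, placed in the $k$th block of $\R^{Nm}$\\
$S_i=\sum_kS_i^k$ & Vote of classifier $i$ on the window\\
$R_n$ & $\dim\spn(S_1,\dots,S_n)-1$\\
$u_k(j)$ & Probability that a new vote on $I_k$ is outside the span of $j$ earlier votes\\
$\rho_k(j)$ & $u_k(1)+\dots+u_k(j)$, with $\rho_k(0)=0$\\
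$L(n)$ & Probability that every instance has $m$ linearly independent votes among $n$\\
\bottomrule
\end{tabular}
\end{table}

A vote is a vector in $\R^m$ whose components sum to 1. It is \emph{hard} if it is a standard basis vector. A labeling of the window has an ideal vector $o\in\R^{Nm}$, whose $k$th block is the hard vote for the label of $I_k$. Real weights $W_1,\dots,W_n$ are \emph{ideal} if $\sum_iW_iS_i=o$, and they then sum to 1. The ideal vectors span the space of vectors with equal block sums. This space has dimension $d+1$ and contains every $S_i$. Hence every labeling has ideal weights exactly when $R_n=d$. For a target probability $\tau\in(0,1)$, the \emph{ideal ensemble size} is
\[
n^*=\min\{n:\P(R_n=d)\ge\tau\}.
\]
For $N=1$ this is the definition in \cite{bc1}, where $\tau=0.999$.

\textit{Assumption:} The votes $S_i^k$ are independent. The distribution of $S_i^k$ is arbitrary and may depend on the instance $k$, but not on the classifier $i$.

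Under this assumption $u_k$ is nonincreasing, so $\rho_k$ is concave. The model of \cite{bc1} supposes that a vote depends on an $l$-dimensional span with a probability $p_l$. In that case $u_k(j)$ is the mean of $1-p_l$ over the dimension $l$ reached after $j$ votes, and $L(n)$ is the product over the window of the probabilities in their Theorem 2. We do not need this restriction.

Finding $R_n$ is a question about the rank of a random matrix. Koml\'os shows that square matrices of fair bits are usually invertible \cite{komlos}, and Basak and Rudelson locate the transition for biased bits \cite{br}. These matrices correspond to hard binary votes with a common bias, and for them those results are sharper than ours. Coja-Oghlan et al.\ find the asymptotic rank of sparse matrices with prescribed row and column degrees \cite{rank}, and a condition for full rank \cite{full}. Our blocks can have any height, can be sparse or dense, and can have any internal algebraic structure. To our knowledge, neither the rank nor the threshold for full rank was known in this generality.

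Several ideas come from that literature and from coding theory. Our formula has the same variational character as that of \cite{rank} and the Maxwell construction \cite{mmu}. Lemma 3 uses the adaptive interpolation method of Barbier and Macris \cite{bm}, developed for sparse systems with Chan \cite{bcm}, together with a perturbation related to the pinning lemma of \cite{rank}. Lemma 2 starts from an observation of Odlyzko \cite{odlyzko}. The count in Theorem 2 is analogous to Samorodnitsky's bound for binary codes \cite{sam}, and its double counting is in the style of \cite{alwz}.

\section{From Single Instances to Shared Weights}
The letter $C$ denotes absolute constants, which may change from line to line. Besides the inequalities of Markov, Chebyshev and Hoeffding, we use three facts about functions of independent random variables.
\begin{itemize}
\item Efron--Stein \cite[Theorem 3.1]{blm}: if $Y_v$ does not depend on the $v$th variable, then $\Var Y\le\sum_v\E(Y-Y_v)^2$.
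\item Self-bounding functions \cite[Theorem 6.12]{blm}: if moreover $0\le Y-Y_v\le1$ and $\sum_v(Y-Y_v)\le Y$, then $\ln\E e^{\lambda Y}\le(e^\lambda-1)\E Y$ for all real $\lambda$.
\item Finner \cite{finner}: if each variable is an argument of at most $r$ of the nonnegative functions $f_j$, then $\E\prod_jf_j\le\prod_j(\E f_j^r)^{1/r}$.
\end{itemize}
The dimension that independent vectors add to a fixed subspace is self-bounding, with $Y_v$ obtained by deleting the $v$th vector. Indeed, a vector whose deletion lowers this dimension belongs to every basis modulo the subspace.

\subsection{The Number of Independent Classifiers on a Window}

\textit{Definition:} For $q\in[0,1]^N$ let
\[
H(q)=1-\prod_{k=1}^N(1-q_k),\qquad
g_k(q_k)=\sum_{j=1}^n\max\{u_k(j)-q_k,0\}=\max_{0\le j\le n}\big(\rho_k(j)-jq_k\big),
\]
and put
\begin{equation}\label{phi}
\Phi(n)=\min_{q\in[0,1]^N}\Big[nH(q)+\sum_{k=1}^Ng_k(q_k)\Big].
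\end{equation}
Taking all $q_k=1$ shows that $0\le\Phi(n)\le n$.

\textit{Theorem 1:} For all $n$, $N$, $m$ and all vote distributions,
\[
\E\,|R_n-\Phi(n)|\le Cn^{0.91}.
\]

The idea is to replace the classifiers one at a time. Each is replaced by a random selection of its per-instance votes, and each selected vote gets a weight of its own. At the end the instances are separated, and the rank is a sum of per-instance ranks. We need three lemmas.

We may assume that $n$ is large. Put
\[
\varepsilon=n^{-1/11},\quad b=\lceil\varepsilon n\rceil,\quad h=\lceil\varepsilon^3n\rceil,\quad T=n-3b,\quad \Lambda=\sum_k\rho_k(b).
\]
Add a reference classifier with index 0, and define the \emph{pieces} $x_i^k=S_i^k-S_0^k$ and their sums $y_i=S_i-S_0$. Since votes sum to 1, any $j$ pieces of instance $k$ span a space of expected dimension $\rho_k(j)$. For the same reason, $\dim\spn(y_1,\dots,y_T)$ is distributed as $R_{T+1}$. We also use the telescoping identity
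\begin{equation}\label{tel}
H(q)-H(q')=\sum_k(q_k-q'_k)\prod_{l<k}(1-q_l)\prod_{l>k}(1-q'_l).
\end{equation}

\textit{Lemma 1:} Let $Y$ be the dimension spanned by a family of vectors of the forms $y_i$ and $\xi_i^kx_i^k$, where the $\xi_i^k\in\{0,1\}$ are independent of each other and of the votes. Suppose that no vote $S_i^k$ with $i\ge1$ is used twice. Then $\Var Y\le\E Y+\Lambda$.

\textit{Proof:} Apply Efron--Stein with one variable for each vector of the family and one for each reference vote $S_0^k$. Deleting the vectors one at a time contributes at most $\E Y$. Replacing $S_0^k$ by an independent copy shifts all affected vectors by the same vector, so it changes $Y$ by at most 1. The copy differs from $S_0^k$ with probability $u_k(1)\le\rho_k(b)$. \hfill$\square$

\textit{Lemma 2:} Let $V\subseteq\R^{Nm}$ be a fixed subspace, and let $r$ be the dimension that the pieces $x_1^1,\dots,x_1^N$ add to $V$. Then
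\[
\P(S_0\in V)\le\E\,2^{-r}\le e^{-\E r/2}.
\]

\textit{Proof:} Let $J$ be a uniformly random set of instances. The vector $S_0+\sum_{k\in J}x_1^k$ has the distribution of $S_0$. Fix the votes, choose $r$ pieces that are independent modulo $V$, and fix $J$ outside their indices. At most one of the $2^r$ ways to complete $J$ puts the vector in $V$. This proves the first inequality. The second is the self-bounding inequality with $\lambda=-\ln2$. \hfill$\square$

\textit{Definition:} A \emph{rule} is a map $A:[0,1]^N\to[0,1]^N$ whose components are nonincreasing in every argument. For $0\le\theta\le3b$, let $G_\theta$ be the expected dimension spanned by $y_1,\dots,y_T$ and all pieces of the classifiers $T+1,\dots,T+\theta$.

\textit{Lemma 3:} Suppose that $\Lambda\le4n$. For every rule $A$ there are an integer $\theta\in[b,2b)$ and vectors $q(1),\dots,q(T)\in[0,1]^N$ such that, with $\alpha(t)=A(q(t))$,
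\begin{equation}\label{sumrule}
\Big|G_\theta-\sum_k\E\rho_k(\theta+B_k)-\sum_{t=1}^T\big[H(q(t))-\alpha(t)\cdot q(t)\big]\Big|\le C\varepsilon n.
\end{equation}
Here $B_k$ is a sum of independent Bernoulli variables with means $\alpha_k(1),\dots,\alpha_k(T)$.

\textit{Proof:} Concavity of $\rho_k$ gives
\begin{equation}\label{sparse}
\sum_ku_k(b+1)\le4/\varepsilon,\qquad \sum_k\rho_k(n)\le4n/\varepsilon.
\end{equation}
All spaces below lie in the span of the pieces of classifiers $1,\dots,n$. By \eqref{sparse}, every dimension to which Lemma 1 applies therefore has variance at most $8n/\varepsilon$.

Let $U_i^k$ be independent and uniform on $[0,1]$. For each integer $\theta\in[b,3b]$ and for $t=T,T-1,\dots,1$ in this order, let $M(t,\theta)$ be the span of
\begin{itemize}
\item the vectors $y_i$ with $1\le i<t$,
\item the \emph{selected} pieces $x_i^k$ with $t<i\le T$, meaning those with $U_i^k\le\alpha_k(i,\theta)$,
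\item all pieces of the classifiers $T+1,\dots,T+\theta$,
\end{itemize}
and define the deterministic quantities
\[
q_k(t,\theta)=\P\big(x_t^k\notin M(t,\theta)\big),\qquad\alpha(t,\theta)=A(q(t,\theta)).
\]
Downward induction on $t$ shows that $M(t,\theta)$ and $\alpha(t,\theta)$ are nondecreasing in $\theta$, and that $q(t,\theta)$ is nonincreasing in $\theta$.

Fix $t$ and write $M_\theta$, $q(\theta)$, $\alpha(\theta)$ for these objects. Averages over $\theta$ are taken over the integers in $[b,2b)$. Let $Q(\theta)=\sum_kq_k(\theta)$ and $\delta_\theta=Q(\theta)-Q(\theta+h)$. The space $M_\theta$ contains at least $b$ pieces of each instance, so $Q(\theta)\le4/\varepsilon$ by \eqref{sparse}. By telescoping, the average of $\delta_\theta$ is at most $hQ(b)/b\le C\varepsilon$.

The space $M_\theta$ involves neither classifier $t$ nor the classifiers after $T+\theta$. On any set of instances, we may therefore \emph{exchange} the votes of classifier $t$ with those of such a later classifier. This preserves $M_\theta$ and the joint distribution.

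1) \textit{Pieces rarely cancel.} Let $J$ be an independent uniformly random set of instances. Put $y_J=\sum_{k\in J}x_t^k$ and $\varphi(\theta)=\P(y_J\in M_\theta)$. Suppose that $y_t\in M_\theta$ but $x_t^l\notin M_\theta$ for some $l$. Of two sets $J$ that differ only in $l$, at least one has $y_J\notin M_\theta$. Also $y_J\in M_\theta+\spn(x_t^k:k\notin J)$ for every $J$. Thus
\begin{align*}
0\le\P(y_t\in M_\theta)-\P(\text{all }x_t^k\in M_\theta)
&\le2\,\P\big(y_J\notin M_\theta,\ y_J\in M_\theta+\spn(x_t^k:k\notin J)\big)\\
&\le2\big(\varphi(\theta+1)-\varphi(\theta)\big).
\end{align*}
The last step exchanges classifiers $t$ and $T+\theta+1$ outside $J$. The average of the right side is at most $2/b\le C\varepsilon$.

2) \textit{The events $x_t^k\in M_\theta$ nearly factorize.} Condition on the $U_i^k$ and on the votes of all classifiers $0\le i\le T+\theta$ with $i\ne t$. Let $\hat q_k$ be the conditional probability that $x_t^k\notin M_\theta$. The pieces are conditionally independent, so $\P(\text{some }x_t^k\notin M_\theta)=\E H(\hat q)$. Moreover $\E\hat q=q(\theta)$.

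The coefficient of $q_k-q'_k$ in \eqref{tel} is a product of two monotone sequences in $[0,1]$, so its total variation in $k$ is at most 2. With $Z_j=\sum_{k\le j}\hat q_k$, summation by parts gives
\begin{equation}\label{abel}
|H(\hat q)-H(q(\theta))|\le3\max_j|Z_j-\E Z_j|.
\end{equation}

Consider the pieces $x_i^k$ with $k\le j$ and $T+\theta<i\le T+\theta+h$. Let $X_j$ be the number of them outside $M_\theta$, and let $Y_j$ be the dimension they add to $M_\theta$. The conditional mean of $X_j$ is $hZ_j$, and $0\le X_j-Y_j\le X_N-Y_N$. Now $Y_N$ is at least the number of these $Nh$ pieces that lie outside the span of $M_\theta$ and the other $Nh-1$. Exchanging classifiers $i$ and $t$ on instance $k$ shows that $x_i^k$ has this property with probability at least $q_k(\theta+h)$. Hence $\E(X_N-Y_N)\le h\delta_\theta$, and Jensen's inequality gives
\begin{equation}\label{ZY}
h\,\E\max_j|Z_j-\E Z_j|\le\E\max_j|X_j-\E X_j|\le\E\max_j|Y_j-\E Y_j|+2h\delta_\theta.
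\end{equation}

Each $Y_j$ is a difference of two dimensions covered by Lemma 1, so $\Var Y_j\le32n/\varepsilon$. The sequence $Y_j$ is nondecreasing, and $\E Y_N\le4h/\varepsilon$. Group the indices $j$ by the value of $\lfloor\E Y_j/(\varepsilon h)\rfloor$. This gives at most $5/\varepsilon^2$ intervals. Inside an interval, $|Y_j-\E Y_j|$ exceeds its larger value at the two endpoints by at most $\varepsilon h$. Bounding the maximum over all endpoints by the root of the sum of squares, we get
\[
\E\max_j|Y_j-\E Y_j|\le\varepsilon h+C\sqrt n\,\varepsilon^{-3/2}\le C\varepsilon h,
\]
because $\sqrt n\,\varepsilon^{-3/2}=\varepsilon^4n$. Together with \eqref{abel}, \eqref{ZY} and step 1, this shows that the average of $|\P(y_t\notin M_\theta)-H(q(\theta))|$ is at most $C\varepsilon$.

3) \textit{Replacing one classifier.} The selected pieces of classifier $t$ add at most $\alpha(\theta)\cdot q(\theta)$ to the expected dimension of $M_\theta$. They add at least
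\[
\sum_k\alpha_k(\theta)\,\P\big(x_t^k\notin M_\theta+\spn(x_t^l:l\ne k)\big)\ge\alpha(\theta)\cdot q(\theta+1)\ge\alpha(\theta)\cdot q(\theta)-\delta_\theta,
\]
by exchanging classifiers $t$ and $T+\theta+1$ on the instances other than $k$. So replacing $y_t$ by its selected pieces lowers the expected dimension by $H(q(\theta))-\alpha(\theta)\cdot q(\theta)$, up to an error whose absolute value has average at most $C\varepsilon$.

Make these replacements for $t=T,\dots,1$. The expected dimension starts at $G_\theta$. It ends at $\sum_k\E\rho_k(\theta+B_k)$, since pieces of different instances lie in different blocks. The sum of the absolute errors has average at most $C\varepsilon n$, so some $\theta$ satisfies \eqref{sumrule} with $q(t)=q(t,\theta)$. \hfill$\square$

\textit{Proof of Theorem 1:} Efron--Stein gives $\Var R_n\le n$. Since $10/11<0.91$, it is enough to show that $|\E R_n-\Phi(n)|\le C\varepsilon n\ln n$.

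\textit{Upper bound.} Let $q^*$ attain the minimum in \eqref{phi}. If $H(q^*)\ge1-\varepsilon$, then $\Phi(n)\ge n-\varepsilon n\ge\E R_n-\varepsilon n$. Otherwise $\sum_kq_k^*\le\ln(1/\varepsilon)$, and
\[
\Lambda\le\sum_k\big(g_k(q^*_k)+bq_k^*\big)\le n+b\ln(1/\varepsilon)\le4n.
\]
Apply Lemma 3 with the rule $A_k(q)=\prod_{l<k}(1-q_l)\prod_{l>k}(1-q^*_l)$. By \eqref{tel},
\[
H(q(t))-\alpha(t)\cdot q(t)=H(q^*)-\alpha(t)\cdot q^*.
\]
Since $\theta+B_k\le n$, we also have $\E\rho_k(\theta+B_k)\le g_k(q_k^*)+q_k^*\big(\theta+\sum_t\alpha_k(t)\big)$. The terms containing $\alpha$ cancel in \eqref{sumrule}, and
\[
\E R_n\le G_\theta+3b\le\Phi(n)+2b\ln(1/\varepsilon)+C\varepsilon n.
\]

\textit{Lower bound.} Let $V=\spn(S_1,\dots,S_T)$ and $\beta=\P(S_0\in V\mid S_1,\dots,S_T)$. If $\E\beta\le2\varepsilon$, each of the first $T$ classifiers raises the dimension with probability at least $1-2\varepsilon$. Then $\E R_n\ge n-C\varepsilon n\ge\Phi(n)-C\varepsilon n$. So assume that $\E\beta>2\varepsilon$, which implies $\P(\beta>\varepsilon)\ge\varepsilon$.

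We first show that the extra pieces in $G_\theta$ add little. Let $Y'=\dim\spn(y_1,\dots,y_T)$, and let $Y$ be the dimension after adding all pieces of the classifiers $T+1,\dots,T+2b$. If the pieces of classifier $i$ add dimension $r_i$ to $V$, then $Y-Y'\le2+\sum_{i=T+1}^{T+2b}r_i$. When $\beta>\varepsilon$, Lemma 2 bounds the conditional mean of each $r_i$ by $2\ln(1/\varepsilon)$. By Markov's inequality,
\[
\P\big(Y-Y'\le2+8b\ln(1/\varepsilon)\big)\ge\varepsilon/2.
\]
Put $\Delta=\E(Y-Y')$. Then $\Lambda\le\E Y\le n+\Delta$, so Lemma 1 gives $\Var(Y-Y')\le8(n+\Delta)$. Chebyshev's inequality yields
\[
\Delta\le2+8b\ln(1/\varepsilon)+4\sqrt{(n+\Delta)/\varepsilon},
\]
and hence $\Delta\le C\varepsilon n\ln n$. It follows that $\Lambda\le4n$, and that $G_\theta\le\E R_n+\Delta$ for all $\theta\le2b$.

Let $j_k(q)$ be the number of $j\in\{1,\dots,n\}$ with $u_k(j)>q_k$, so that $g_k(q_k)=\rho_k(j_k(q))-j_k(q)q_k$. Apply Lemma 3 with the rule $A_k(q)=j_k(q)/n$. Extend $\rho_k$ linearly between integers. It is concave with $\rho_k(0)=0$, and $T\le n$, so
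\[
\rho_k(\E B_k)\ge\frac1n\sum_{t=1}^T\rho_k\big(j_k(q(t))\big).
\]
By Chebyshev's inequality, $\P(\theta+B_k<\E B_k)\le n/b^2$. With \eqref{sparse} this gives $\sum_k\E\rho_k(\theta+B_k)\ge\sum_k\rho_k(\E B_k)-4/\varepsilon^3$. Substituting in \eqref{sumrule},
\[
G_\theta\ge\frac1n\sum_{t=1}^T\Big[nH(q(t))+\sum_kg_k(q_k(t))\Big]-C\varepsilon n\ge\frac Tn\Phi(n)-C\varepsilon n.
\]
Since $T=n-3b$ and $\Phi(n)\le n$, we conclude that $\E R_n\ge\Phi(n)-C\varepsilon n\ln n$. \hfill$\square$

\textit{Discussion:} The choice $q=(1,\dots,1)$ in \eqref{phi} counts the classifiers, and the choice $q=0$ adds up the per-instance ranks. The other choices account for instances competing for the same classifiers. Two vote models with the same functions $u_k$ have nearly the same window rank, however different the votes themselves are.

The rank also governs the loss of the geometric framework. For a uniformly random labeling, the covariance of $o$ is $1/m$ times the projection onto the $d$-dimensional space of vectors with zero block sums. With the best weights summing to 1, the squared loss averaged over labelings is therefore $(d-R_n)/m$, plus the squared loss of fitting the uniform vote. Theorem 1 estimates the first term at every ensemble size.

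\subsection{From Nearly Full Rank to Full Rank}
Theorem 1 leaves about $n^{0.91}$ dimensions undecided, while $n^*$ requires that none is missing. The next theorem closes this gap.

\textit{Theorem 2:} Let $n\ge3$, $0<\gamma\le1/4$ and $\eta=\P\big(S_{n-1}\notin\spn(S_1,\dots,S_{n-2})\big)$. Then
\[
L(n)\ \ge\ \P(R_n=d)\ \ge\ L\big(\lfloor(1-2\gamma)n\rfloor\big)-\frac{C\eta}{\gamma^2}-\frac C{\gamma\sqrt n}-Ne^{-2\gamma^2n}.
\]

\textit{Proof:} Call an instance \emph{spanned} if it has $m$ linearly independent votes. If $R_n=d$, every instance is spanned, which is the first inequality.

Let $\Omega=\{1,\dots,N\}\times\{1,\dots,n\}$ index the votes. The \emph{pattern} of $z\in\R^{Nm}$ is the set $\{(k,i):z\cdot S_i^k\ne0\}$. Put $\zeta=\gamma^2/(1024e)$. Call a nonempty pattern $D$ \emph{bad} if at most $\min\{|D|/2,\zeta n\}$ classifiers occur in it.

1) \textit{A missing dimension usually gives a bad pattern.} Suppose that every instance is spanned but $R_n<d$. The vectors orthogonal to all $S_i$ form a space of dimension at least $N$. Those among them that are constant on each block form a space of dimension $N-1$. So some $z$ orthogonal to all $S_i$ is nonconstant on some block.

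For each $k$, subtract $z\cdot S_n^k$ from all entries of the $k$th block of $z$. These $N$ numbers sum to zero, so the new $z$ is still orthogonal to all $S_i$. It is nonzero and satisfies $z\cdot S_n^k=0$ for all $k$. Its pattern $D$ is nonempty because every instance is spanned. Since $\sum_kz\cdot S_i^k=0$, each classifier that occurs in $D$ occurs at least twice.

Call $i<n$ \emph{exceptional} if $S_i^k-S_n^k\notin\spn(S_1,\dots,S_n)$ for some $k$. Every classifier in $D$ is exceptional, because $z$ is orthogonal to this span. Apply Lemma 2 to the classifiers $i$ and $n$, conditionally on the span $V$ of the other $n-2$ window votes. It gives $1-\eta\le\E2^{-r}\le1-\P(r\ge1)/2$, so $i$ is exceptional with probability at most $2\eta$. By Markov's inequality,
\begin{equation}\label{reduce}
\P(R_n=d)\ge\P(\text{every instance is spanned and no pattern is bad})-2\eta/\zeta.
\end{equation}

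2) \textit{There are few patterns.} Fix the votes. Let $X'\subseteq\Omega$ contain each element independently with probability $\gamma$. Let $\kappa$ be the probability that every instance is spanned after the votes in $X'$ are deleted. We claim that if $\kappa>0$, then for every $s\ge1$,
\begin{equation}\label{count}
\#\{\text{patterns of size }s\}\le\frac2\kappa\Big(\frac{16}\gamma\Big)^s.
\end{equation}

For $X\subseteq\Omega$, let $\nu(X)$ be the dimension of the space of all $z$ whose pattern lies in $X$. Let $\core(X)$ be the union of these patterns. For $\omega\notin X$, the difference $\nu(X\cup\{\omega\})-\nu(X)$ equals 1 if $\omega\in\core(X\cup\{\omega\})$ and 0 otherwise. It is therefore nondecreasing in $X$. The event defining $\kappa$ is $\nu(X')=0$.

Fix a pattern $D$ of size $s$ and a set $X'$ with $\nu(X')=0$. Let $X_a$ keep each element of $X'$ independently with probability $a$, and put $f(a)=\E\nu(D\cup X_a)$. Then $0\le f\le s$, and
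\[
f'(a)=\sum_{\omega\in X'\setminus D}\P\big(\omega\in\core(D\cup X_a\cup\{\omega\})\big)
\]
is nondecreasing in $a$. Hence
\[
\E\,|\core(D\cup X_{1/2})\setminus D|=\tfrac12f'(\tfrac12)\le f(1)-f(\tfrac12)\le s.
\]
By Markov's inequality, $|\core(D\cup X_{1/2})|\le3s$ with probability at least $1/2$.

Now let $X'$ be random again. Then $X=X_{1/2}$ contains each element of $\Omega$ independently with probability $\gamma/2$. Conditioned on $D\subseteq X$, it has the unconditional distribution of $D\cup X$. Therefore
\[
\P\big(D\subseteq X,\ |\core(X)|\le3s\big)\ge(\gamma/2)^s\,\kappa/2.
\]
Every pattern inside $X$ is a subset of $\core(X)$, so at most $2^{3s}$ of these events occur together. Summing over $D$ proves \eqref{count}.

3) \textit{A given pattern is rarely bad.} Permute the $n$ votes of each instance uniformly at random, independently for different instances. This preserves the distribution of the votes and the value of $\kappa$, and it maps the old patterns onto the new ones.

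Consider a pattern of size $s$, and let $c=\lfloor\min\{s/2,\zeta n\}\rfloor$. It cannot become bad if $c=0$. Otherwise it moves into a given set of $c$ classifiers with probability at most $(c/n)^s$. So it becomes bad with probability at most
\[
\binom nc\Big(\frac cn\Big)^s\le e^c\Big(\frac cn\Big)^{s-c}\le\Big(\frac{ec}n\Big)^{s/2}.
\]
Our choice of $\zeta$ gives $256ec/(\gamma^2n)\le\min\{1/4,\,128es/(\gamma^2n)\}$. By \eqref{count}, the probability that some pattern becomes bad is at most
\[
\frac2\kappa\sum_{s\ge2}\frac{128es}{\gamma^2n}\,2^{2-s}=\frac w\kappa,\qquad\text{where } w=\frac C{\gamma^2n}.
\]
If $\kappa>0$, every instance is spanned. Given the votes before permutation, the event on the right of \eqref{reduce} thus has probability at least $\kappa-\sqrt w$. This is trivial for $\kappa\le\sqrt w$, and otherwise $1-w/\kappa\ge1-\sqrt w$.

Finally, by Hoeffding's inequality, deleting $X'$ leaves at least $(1-2\gamma)n$ votes on every instance, except with probability at most $Ne^{-2\gamma^2n}$. Hence $\E\kappa\ge L(\lfloor(1-2\gamma)n\rfloor)-Ne^{-2\gamma^2n}$, and the theorem follows from \eqref{reduce}. \hfill$\square$

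\textit{Discussion:} A small $\eta$ means that a new classifier rarely adds a dimension on the window. From that point on, sharing the weights among $N$ instances costs almost nothing beyond serving each instance separately.

\subsection{The Ideal Ensemble Size}
From now on, suppose that no instance has its vote distribution confined to a proper subspace of $\R^m$, since otherwise no ensemble size is sufficient.

\textit{Definition:} The \emph{local size} and the \emph{window size} are
\[
\nloc=\min\{n:L(n)\ge\tau\},\qquad\nwin=\min\{n\ge d:\Phi(n)\ge d-n^{0.95}\}.
\]
Both are computed from per-instance probabilities alone.

\textit{Lemma 4:} For each $\tau\in(0,1)$ there is $\delta_0>0$ with the following property. If $n_1\ge\max\{\nloc,d\}$ and $d-\E R_{n_1}\le\delta n_1$, where $n_1^{-1/20}\le\delta\le\delta_0$, then $n^*\le(1+7\delta^{1/5})n_1$.

\textit{Proof:} Put $\gamma=\delta^{1/5}\ge n_1^{-1/100}$ and $n=\lceil(1+4\gamma)n_1\rceil$. A small $\delta_0$ makes $\gamma$ small and $\gamma n_1$ large. In particular $(1-2\gamma)n\ge n_1$. The increments of $\E R_j$ are nonincreasing in $j$, so $\eta\le\delta n_1/(n-1-n_1)\le\gamma^4$. Since $N\le n$, Theorem 2 gives $\P(R_n<d)\le1-\tau+C\gamma^2$.

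Arrange $n'=\lceil(1+\gamma)n\rceil$ classifiers in a cycle. If $R_{n'}<d$, then each of the $n'$ arcs of $n$ consecutive classifiers also misses a dimension. Every classifier lies in $n$ arcs, so Finner's inequality gives
\[
\P(R_{n'}<d)\le\P(R_n<d)^{n'/n}\le(1-\tau+C\gamma^2)^{1+\gamma}\le1-\tau
\]
when $\gamma$ is small enough in terms of $\tau$. Thus $n^*\le n'\le(1+7\gamma)n_1$. \hfill$\square$

\textit{Theorem 3:} For each $\tau\in(0,1)$ there is $d_0$ such that, for all $N$ and $m$ with $d\ge d_0$ and all vote distributions,
\[
\hat n\le n^*\le\big(1+9\,\hat n^{-1/100}\big)\hat n,\qquad\text{where }\hat n=\max\{\nloc,\nwin\}.
\]

\textit{Proof:} We have $n^*>d$ because $R_n<n$, and $n^*\ge\nloc$ because $\P(R_n=d)\le L(n)$. If $d\le n<\nwin$, then Theorem 1 gives
\[
\P(R_n=d)\le\P\big(R_n-\Phi(n)>n^{0.95}\big)\le Cn^{-0.04}<\tau
\]
for large $d$. This proves the lower bound. For large $d$, Theorem 1 also gives
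\[
d-\E R_{\hat n}\le d-\E R_{\nwin}\le\nwin^{0.95}+C\nwin^{0.91}\le2\hat n^{0.95}.
\]
The upper bound follows from Lemma 4 with $n_1=\hat n$ and $\delta=2\hat n^{-1/20}$. \hfill$\square$

\textit{Discussion:} This extends the sizing method of \cite{bc1} to weights shared by a window. The target probability enters only through $\nloc$. In two broad cases the minimization in \eqref{phi} can be avoided altogether.

\textit{Theorem 4:} Fix $\tau$ and let $d\to\infty$, with vote distributions that may change along the way. If the votes are hard, or if $m=o(\ln N)$, then
\[
n^*=(1+o(1))\max\{\nloc,\ N(m-1)\}.
\]

\textit{Proof:} Let $n=\max\{\nloc,d\}$, so that $n^*\ge n$ and $L(n)\ge\tau$. In each case we find $a\to0$ such that $j=\lceil an\rceil$ satisfies $j\le2an$ and
\begin{equation}\label{early}
\sum_k\rho_k(j)\ge d-o(d).
\end{equation}

1) \textit{Hard votes.} Let $\pi_{kl}$ be the probability of a vote for class $l$ on $I_k$. Count the pairs $(k,l)$ that receive no vote from $n$ classifiers. The count has mean $\mu=\sum_{k,l}(1-\pi_{kl})^n$. Its indicators have nonpositive covariances, so its variance is at most $\mu$. Chebyshev's inequality gives $\tau\le L(n)\le1/\mu$. Take $a=(\ln d)^{-1/2}$. By concavity of $x\mapsto x^a$,
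\[
d-\sum_k\rho_k(j)=\sum_{k,l}(1-\pi_{kl})^{j+1}\le Nm\Big(\frac\mu{Nm}\Big)^a=o(d).
\]

2) \textit{Few classes.} Let $f_k$ be the probability that $I_k$ is not spanned by $n$ votes. Then $\sum_kf_k\le\ln(1/\tau)$, so all but $o(N)$ instances have $f_k\le N^{-1/2}$. On such an instance, a vote lies outside any given proper subspace of $\R^m$ with probability at least $1-f_k^{1/n}\ge(\ln N)/(4n)$. The expected number of votes needed to span it is thus at most $a^2n$, where $a=\sqrt{4m/\ln N}$. Markov's inequality gives $\rho_k(j)\ge(1-a)(m-1)$, which proves \eqref{early}.

Now consider any $q$ in \eqref{phi}. If $\sum_kq_k\ge a^{-1/2}$, then $nH(q)\ge n-o(n)\ge d-o(n)$. Otherwise
\[
\sum_kg_k(q_k)\ge\sum_k\rho_k(j)-ja^{-1/2}\ge d-o(n).
\]
So $\Phi(n)\ge d-o(n)$, and Theorem 1 gives $d-\E R_n=o(n)$. Lemma 4, with $\delta\to0$ slowly enough, completes the proof. \hfill$\square$

\textit{Discussion:} The rule $n=m$ of Bonab and Can is the case $N=1$ of the dimension count $n=d+1$. The rule of Bektas and Can is the case $N=1$ of $\nloc$. In these two settings, each rule captures one obstacle, and asymptotically there is no third.

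\section{Examples}
\subsection{Setup}
We evaluate the theorems analytically for three vote models, with $\tau$ fixed. In Model A there are two classes, and each hard vote is wrong with probability $p$, where $p\to0$ and $N\to\infty$. In Model B each hard vote is uniform over the classes, where $m\to\infty$ and $N$ is arbitrary. In Model C the vote on an instance equals a fixed consensus vote with probability $p\in(0,1)$, and otherwise has a density on the simplex. Here $N$ and $p$ are fixed and $m\to\infty$.

\subsection{Results}
Table 2 gives the sizes up to a factor $1+o(1)$.

\begin{table}[h]
\centering
\caption{Ideal sizes for shared weights}
\begin{tabular}{lccc}
\toprule
Model & $\nloc$ & $d$ & $n^*$\\
\midrule
A & $(\ln N)/p$ & $N$ & $\max\{(\ln N)/p,\ N\}$\\
B & $m\ln(Nm)$ & $Nm$ & $\max\{m\ln(Nm),\ Nm\}$\\
C & $m/(1-p)$ & $Nm$ & $Nm/(1-p^N)$\\
\bottomrule
\end{tabular}
\end{table}

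For Models A and B, the mean $\mu$ from the proof of Theorem 4 satisfies $1-\mu\le L(n)\le1/\mu$. This determines $\nloc$, and Theorem 4 gives $n^*$.

In Model C, the rank of the votes on an instance is within 1 of the smaller of $m$ and the number of non-consensus votes. This gives $\nloc$. For $n=O(m)$ it also gives, up to errors $O(\sqrt m)$,
\[
\rho_k(j)=\min\{(1-p)j,m\},\qquad g_k(q_k)=\min\{(1-p)n,m\}\cdot\max\Big\{1-\frac{q_k}{1-p},0\Big\}.
\]
With these expressions, the bracket in \eqref{phi} is affine in each $q_k$ on $[0,1-p]$ and nondecreasing afterwards. So it has a minimizer with every $q_k\in\{0,1-p\}$. Its value at such points is concave in the number of nonzero coordinates, so none or all of them can be taken nonzero. Therefore
\[
\Phi(n)=\min\{Nm,\ (1-p^N)n\}+O(\sqrt m),
\]
and Theorem 3 gives the last row. For $N=10$ and $p=0.9$, both $\nloc$ and $d$ are about $10m$, while $n^*$ is about $15.4m$. Thus the closed form of Theorem 4 fails for general soft votes, and the window size of Theorem 3 is needed.

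\section{Conclusion \& Future Work}
We have determined the ensemble size at which one weight vector can reproduce any labeling of a window, up to a factor $1+o(1)$. For independent votes, per-instance probabilities of linear dependence determine both this size and the growth of the rank before it is reached.

Independence is needed only between groups of instances. The proofs of Theorems 1--3 use neither nonnegativity of the votes nor a common value of $m$. A group with arbitrarily dependent votes can therefore be treated as one instance, by writing its stacked votes in a basis of $m_k\ge2$ possible stacked votes and taking $d=\sum_k(m_k-1)$. This covers online bagging \cite{oza}, conditionally on the training data, when each classifier fits a separate model in each cell of a fixed partition of the feature space.

The results are asymptotic, and the exponents have not been optimized. They concern the fit on the window and do not bound the accuracy on later instances. Two cases remain open: classifiers whose individual skill affects all instances at once, and weights that are required to be nonnegative.

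\end{document}
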